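# Hotelling's Critical Value for the Composite T-Square Test: Exact Size for Normal Data in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The composite Hotelling's T-square test combines the bivariate Hotelling statistics of all pairs of variables. We ask for the smallest constant that is a valid critical value for their average under every covariance matrix. For two normal samples with a common covariance matrix and total size $n\ge20$, and for levels $\alpha\le0.05$, the answer in every dimension $p\ge2$ is the critical value of a single bivariate Hotelling statistic. For $p\ge3$, this remains the answer at all sufficiently small levels if and only if $n\ge8$. For subsets of $k<p$ variables and $d=n-k-1$, the corresponding result holds for $\alpha\le0.05$ when $2\le k\le d-4$ and $d\ge100$, and at all sufficiently small levels if and only if $d\ge5$.

**Keywords:** high dimension; Hotelling's T-square test; exact size; least favourable covariance matrix

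**2020 Mathematics Subject Classification:** 62H15; 60E15

## §1. Introduction

Let $X_{ij}\sim\mathrm N_p(\mu_i,\Sigma)$ $(i=1,2;\ j=1,\dots,n_i)$ be independent, with $\Sigma$ unknown and positive definite. We wish to test
$$H_0:\mu_1=\mu_2\longleftrightarrow H_1:\mu_1\ne\mu_2 .$$
Put $n=n_1+n_2$. Hotelling's statistic [1] is undefined when $p>n-2$, but its bivariate version $T^2_{ab}$, computed from variables $a$ and $b$, exists once $n\ge4$. The composite Hotelling's T-square (CHT) test of Li [2] adds up such statistics. We work with the average
$$\overline T_2=\binom p2^{-1}\sum_{a<b}T^2_{ab}.$$
For $n_1=n_2$, the statistic of [2] is exactly $p(p-1)(\overline T_2-2)$. For $n_1\ne n_2$, [2] uses an unpooled covariance estimator, whereas we keep the pooled one.

Li [2] uses a normal approximation, and reports two-sample type I errors between 6.5% and 8.1% at the 5% level. The related tests of Feng et al. [3] and Hu et al. [4] also rely on normal limits, under conditions on $p$ and $\Sigma$. Thulin [5] averages over larger subsets and calibrates by permutation.

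We ask instead for the smallest constant that is a valid critical value for all $\Sigma$. When $\Sigma$ approaches a generic matrix of rank two, all the $T^2_{ab}$ coincide. The constant is therefore at least the upper $\alpha$ point of one of them,
$$c_\alpha=(n-2)\{\alpha^{-2/(n-3)}-1\}.$$
The best upper bound we know comes from Vovk and Wang [6]. The statistic $\overline T_2$ is equivalent to the power mean of order $-2/(n-3)$ of the pairwise p-values. For $n\ge6$, their result makes this mean a valid p-value after multiplication by $\{(n-3)/(n-5)\}^{(n-3)/2}>e$. For many arbitrarily dependent p-values, that factor cannot be improved.

We prove that here the factor can be replaced by 1 when $n\ge20$ and $\alpha\le0.05$. We also find the exact sample size, $n=8$, from which this is possible at small levels, and we extend both results to $k$ variables at a time.

The closest sharp inequality is due to Székely and Bakirov [7]: beyond $1.54$, a nonnegative quadratic form in centred normal variables with mean one has a tail no heavier than that of $\chi^2_1$. Hallman [8] treats forms with a given effective rank. These results correspond to a known $\Sigma$. With estimated covariances, the matrix of the form is random and unbounded, and another method is needed. We pass to a sphere by the rotation argument of Läuter et al. [9], and combine Stein's method [10] with a nonlinear differential inequality that survives averaging. A superposition principle of this kind for Riesz kernels appears in [11]. For small levels we use the concentration-compactness method of Lions [12].

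Throughout, $1\le k\le\min(p,n-2)$, $N=n-1$ and $d=N-k$. Let $\xi$ be distributed as $(k/d)F_{k,d}$, with distribution function $G$ and density
$$q(y)=y^{k/2-1}(1+y)^{-N/2}/\mathrm B(k/2,d/2).$$
The level $\alpha\in(0,1)$ and the threshold $t$ are always linked by $G(t)=1-\alpha$. We write $P_W$ for the orthogonal projection onto $W$, $Q_W=I-P_W$, and $\|\cdot\|$ for the Frobenius norm. The proofs are in the Appendices.

## §2. The Composite Statistic on a Sphere

Let $D=\overline X_1-\overline X_2$, and let $S_*$ be the pooled sample covariance matrix. The total sum of squares and products is $H=(n-2)S_*+(n_1n_2/n)DD^\top$. Given finitely many $p\times k$ matrices $L_j$ and weights $w_j>0$ with sum one, define
$$\overline T=\frac{n_1n_2}{n}\sum_jw_j\,D^\top L_j(L_j^\top S_*L_j)^{-1}L_j^\top D .$$
We write $\overline T_k$ for the equally weighted average over all subsets of $k$ variables.

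**Assumption 1** The data follow the normal model of Section 1. The $w_j$ and $L_j$ depend only on $H$ and on randomization independent of the data, and each $L_j^\top HL_j$ is almost surely invertible.

This covers $\overline T_k$, fixed blocks of size $k$, random subspaces, and pairs selected by their correlations in the combined sample.

Let $u$ be uniform on the unit sphere of $\mathbb R^N$. For $k$-dimensional subspaces $W_j$, put
$$y_j=\frac{|P_{W_j}u|^2}{|Q_{W_j}u|^2},\qquad Y=\sum_jw_jy_j. \tag{1}$$
Each $y_j$ has density $q$.

**Lemma 2** Under Assumption 1 and $H_0$, $\overline T/(n-2)$ is distributed as $Y$, with random weights and subspaces that are independent of $u$.

It is thus enough to prove $\mathsf P(Y>t)\le\alpha$ for every fixed choice of weights and subspaces.

## §3. Size of the CHT Test

### 3.1 Differential Inequalities for $Y$

Let $\nabla$, $\nabla^2$ and $\Delta$ be the gradient, Hessian and Laplacian on the sphere. Put $g=|\nabla Y|^2$, $v=\sum_jw_j(y_j-Y)^2$ and
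$$\gamma(y)=4y(1+y)^2,\quad \ell(y)=2(1+y)\{k-(d-4)y\},\quad c(y)=\frac{(d-6)y-k}{2y(1+y)}.$$
For $d\ge7$, let $y_0=k/(d-6)$ be the zero of $c$. In formulas on the sphere, functions of $y$ are evaluated at $Y$.

**Lemma 3** Wherever $Y$ is finite,
$$\Delta Y=\ell-2(d-4)v,\qquad g\le\gamma+4Yv. \tag{2}$$
If moreover $d\ge7$, $Y\ge y_0$ and $g>0$, then with $e=\nabla Y/\sqrt g$,
$$\{2\nabla^2Y(e,e)-\Delta Y\}/g\ \ge\ -q'/q+c\,(1-g/\gamma)_+. \tag{3}$$

Let $J=\gamma q$, so that $J'=\ell q$. A Stein operator for $q$ is $\mathcal DA=(AJ)'/q=\gamma A'+\ell A$.

**Lemma 4** Let $d\ge7$, and let $A,B$ be Lipschitz functions on $[0,\infty)$ with bounded support. Suppose $B\ge0$ and $B=0$ on $[0,y_0]$. Then
$$\mathsf E\,\mathcal DA=\mathsf E\{A'(\gamma-g)+2(d-4)Av\}, \tag{4}$$
$$\mathsf E\,\mathcal DB\ge\mathsf E\{cB(\gamma-g)_+\}. \tag{5}$$

Identity (4) alone does not give the tail bound. The solution of the Stein equation decreases beyond $t$, and there $A'(\gamma-g)$ can be negative. Inequality (5) compensates for this term.

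### 3.2 Tail of $Y$

Define $\Theta(y)=\alpha G(y)$ for $y\le t$, and $\Theta(y)=(1-\alpha)\{1-G(y)\}$ for $y\ge t$.

**Theorem 5** Let $d\ge\max(7,k+4)$ and $t>y_0$. If
$$\int_{y_0}^\infty\Theta(y)\frac{(d-6)y-k}{2y}\,dy\ \ge\ (1+y_0)\Theta(y_0), \tag{6}$$
then $\mathsf P(Y>t)\le\alpha$ for all weights and subspaces. A sufficient condition for (6) is that $s=\mathsf E(\xi\mid\xi>t)/y_0$ satisfy
$$s-1-\log s\ \ge\ \frac2k+\frac2{d-6}. \tag{7}$$

These conditions involve only $k$, $d$ and $\alpha$, and they cover the customary levels.

**Lemma 6** Theorem 5 applies in each of the following cases:

(a) $k=2$, $d\ge17$ and $\alpha\le0.05$;

(b) $k=2$, $d\ge7$ and $\alpha\le\{(1+y_0)(1+4y_0/3)\}^{-d/2}$;

(c) $3\le k\le d-4$, $d\ge100$ and $\alpha\le0.05$.

A second argument reaches every $k$ and every $d\ge5$, but gives no numerical range of levels.

**Theorem 7** For $k\ge1$ and $d\ge5$, there is $\alpha_0(k,d)>0$ such that $\mathsf P(Y>t)\le\alpha$ for all $\alpha\le\alpha_0(k,d)$ and all weights and subspaces.

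### 3.3 Exact Size

The size of a test is the supremum over $\Sigma$ of its rejection probability under $H_0$.

**Theorem 8** Suppose Assumption 1 holds.

(a) If $(k,d,\alpha)$ is covered by Theorem 5 or Theorem 7, the test $\overline T>(n-2)t$ has size at most $\alpha$. For $\overline T_k$, the size equals $\alpha$ for every $p\ge k$.

(b) If $p>k$ and $(d-4)t<k$, the test $\overline T_k>(n-2)t$ has size greater than $\alpha$. For $d\le4$, this happens at every level.

For pairs, $d=n-3$ and $(n-2)t=c_\alpha$, which gives the following answer to our question.

**Corollary 9** In the normal model, the test $\overline T_2>c_\alpha$ has size exactly $\alpha$, for every $p\ge2$, in each column below. Here $\alpha_*>0$ is an absolute constant.

| $n\ge$ | 20 | 13 | 10 | 8 |
|---|---|---|---|---|
| $\alpha\le$ | 0.05 | 0.01 | 0.0002 | $\alpha_*$ |

If $4\le n\le7$ and $p\ge3$, the size exceeds $\alpha$ for every $\alpha\in(0,1)$.

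## §4. Applications and Limitations

At the 5% level, $c_\alpha$ is $7.61$ for $n=20$ and $6.53$ for $n=50$, and it tends to $5.99$. The critical values obtained from [6] are $11.02$, $8.95$ and $7.99$.

Because $c_\alpha$ is a constant, the test can be inverted explicitly. Let $\widehat A$ be the average of the inverses of the $2\times2$ principal submatrices of $S_*$, each padded with zeros to order $p$. This matrix is almost surely positive definite. In the cases tabulated in Corollary 9, the bounded ellipsoid
$$\{\mu:(n_1n_2/n)(D-\mu)^\top\widehat A(D-\mu)\le c_\alpha\}$$
has confidence coefficient exactly $1-\alpha$ for $\mu_1-\mu_2$, however large $p$ is.

The proofs apply unchanged to one normal sample of size $N$, and hence to the one-sample statistic of [2]. Two normal samples of equal size with different covariance matrices can be treated through the differences $X_{1j}-X_{2j}$.

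A constant critical value is conservative under weak correlation. For example, if $\Sigma=I$, $n\ge20$ is fixed and $p\to\infty$, then under $H_0$ the statistic $\overline T_2$ tends to $2(n-2)/(n-5)<c_{0.05}$. Permutation calibration is preferable in that situation.

We do not determine the largest valid level. In particular, we have not settled the 5% level for $8\le n\le19$. For $n=8$ and $p\ge3$, Theorem 8(b) rules out all $\alpha>3^{-5/2}\approx0.064$.

## Appendix A: Proofs for Explicit Levels

**Proof of Lemma 2** An orthogonal transformation of the observations gives an $N\times p$ matrix $Z$ with independent $\mathrm N_p(0,\Sigma)$ rows, first row $(n_1n_2/n)^{1/2}D^\top$, and $Z^\top Z=H$. Let $W_j$ be the column space of $ZL_j$. By the Sherman–Morrison formula, $\overline T/(n-2)$ is the function $Y$ in (1), evaluated at the first coordinate vector $e_1$.

Let $O$ be an independent, uniformly distributed orthogonal matrix. Replacing $Z$ by $OZ$ preserves its distribution, leaves $H$, $w_j$ and $L_j$ unchanged, and replaces $W_j$ by $OW_j$. This amounts to evaluating $Y$ at $u=O^\top e_1$. □

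**Proof of Lemma 3** For a single subspace, put $b=u^\top P_Wu$ and $y=b/(1-b)$. Then $|\nabla b|^2=4b(1-b)$ and $\Delta b=2k-2Nb$. For a unit tangent vector $e$, the Cauchy–Schwarz inequality gives
$$\nabla^2b(e,e)=2(e^\top P_We-b)\ge(\partial_eb)^2/(2b)-2b,$$
with $0/0=0$. By the chain rule, $|\nabla y|^2=\gamma(y)$, $\Delta y=\ell(y)$ and
$$2\nabla^2y(e,e)\ge-4y(1+y)+(\partial_ey)^2\Big(\frac3{1+y}+\frac1y\Big). \tag{8}$$

Averaging the quadratic $\ell$ gives the identity in (2). The inequality in (2) follows from
$$g\le4\Big\{\sum_jw_j\sqrt{y_j}\,(1+y_j)\Big\}^2\le4Y\{(1+Y)^2+v\}.$$

The last term of (8) is jointly convex in $(y,\partial_ey)$. Averaging (8) with $e=\nabla Y/\sqrt g$ and subtracting $\Delta Y$, we obtain
$$2\nabla^2Y(e,e)-\Delta Y\ge c\gamma+2(d-6)v+g\Big(\frac3{1+Y}+\frac1Y\Big).$$
For $Y\ge y_0$ we have $0\le4Yc\le2(d-6)$. Hence, by (2),
$$c\gamma+2(d-6)v\ge c(\gamma+4Yv)\ge c\max(g,\gamma).$$
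Now (3) follows from $\max(1,\gamma/g)\ge1+(1-g/\gamma)_+$ and the identity $c(y)+3/(1+y)+1/y=-q'(y)/q(y)$. □

**Proof of Lemma 4** The set $\{Y<\infty\}$ is the complement of finitely many subspheres of codimension $d$, so it is connected. On it, $Y$ is real analytic and nonconstant, with compact sublevel sets. Thus $g>0$ almost everywhere, $Y$ has a density, and the divergence theorem applies to the compactly supported Lipschitz fields below.

The field $A(Y)\nabla Y$ gives $\mathsf E(A'g+A\Delta Y)=0$. By (2), this is (4).

On $\{Y\ge y_0\}$ we have $\Delta Y\le0$. For $\varepsilon>0$, (3) therefore gives, almost everywhere on this set,
$$-\operatorname{div}\frac{\nabla Y}{g+\varepsilon}=\frac{g\{2\nabla^2Y(e,e)-\Delta Y\}-\varepsilon\Delta Y}{(g+\varepsilon)^2}\ge\frac{g^2}{(g+\varepsilon)^2}\Big\{-\frac{q'}q+c\Big(1-\frac g\gamma\Big)_+\Big\}.$$
Put $f=\gamma B$, and apply the divergence theorem to $f(Y)\nabla Y/(g+\varepsilon)$. Letting $\varepsilon\to0$, bounded convergence yields
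$$\mathsf Ef'\ge\mathsf E\big[f\{-q'/q+c(1-g/\gamma)_+\}\big].$$
Since $\mathcal DB=f'+fq'/q$, this is (5). □

**Proof of Theorem 5** The function $R=\Theta/J$ extends to a positive, locally Lipschitz function on $[0,\infty)$. It satisfies $\mathcal DR=\alpha-1\{y>t\}$ for $y\ne t$.

*Shape of $R$.* Direct differentiation gives
$$\{2y(1+y)q(y)\}'=\{k-(d-2)y\}q(y). \tag{9}$$
Integrating (9) from $0$, we find for $0<y<t$ that
$$\frac{yR'(y)}{R(y)}=\frac{(d-4)y-(d-2)\mathsf E(\xi\mid\xi<y)}{2(1+y)}.$$
Since $q(y)/y^{k/2-1}$ decreases, $\mathsf E(\xi\mid\xi<y)\le ky/(k+2)$. The assumption $d\ge k+4$ is equivalent to $(d-2)k/(k+2)\le d-4$. Therefore
$$0\le2yR'\le(d-4)R\quad\text{on }(0,t). \tag{10}$$
For $y\ge t$, we have $(1-\alpha)/R(y)=\mathsf E\{-\ell(\xi)\mid\xi>y\}$. As $-\ell$ increases beyond $y_0$, $R$ decreases on $[t,\infty)$.

*Splitting $R$.* Put $K=(1+y)J$, so that $K'=-cK$ and $K(\infty)=0$. For $y\ge y_0$, let
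$$A_*(y)=\frac1{K(y)}\int_y^\infty RcK.$$
This is a weighted average of $R$ over $(y,\infty)$, and $A_*'=-c(R-A_*)$. Condition (6) says exactly that $A_*(y_0)\ge R(y_0)$. Hence
$$A=R\ \text{ on }[0,y_0],\qquad A=\min\{R(y_0),A_*\}\ \text{ on }[y_0,\infty)$$
defines a nonnegative, locally Lipschitz function.

We have $A\le R(y_0)\le R$ on $[y_0,t]$, and $A\le A_*\le R$ on $[t,\infty)$. So $B=R-A$ is nonnegative and vanishes on $[0,y_0]$. Almost everywhere beyond $y_0$, $A'$ equals either $0$ or $-cB$. It follows that, almost surely,
$$A'(\gamma-g)+2(d-4)Av+cB(\gamma-g)_+\ge0. \tag{11}$$
For $Y>y_0$ this uses $-cB\le A'\le0$. For $Y<y_0$ it uses (10) and $\gamma-g\ge-4Yv$.

*Conclusion.* Let $\chi(y)=\min\{1,(2-y/L)_+\}$. Add (4) for $\chi A$ to (5) for $\chi B$. By (11) and $\chi'\le0$,
$$\mathsf E(\chi\mathcal DR)+\mathsf E(\chi'\gamma R)\ge\mathsf E\{\chi'A(\gamma-g)\}\ge\mathsf E(\chi'\gamma R).$$
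Thus $\mathsf E[\chi(Y)(\alpha-1\{Y>t\})]\ge0$. Letting $L\to\infty$ proves the tail bound.

For the last assertion, let $\psi(y)=(k/2)\{y/y_0-1-\log(y/y_0)\}$. The left side of (6) is $\int_{y_0}^\infty\Theta\psi'$. On this range, $\Theta\ge G(y_0)\min(\alpha,1-G)$. The integral is therefore at least
$$\Theta(y_0)\,\mathsf E\{\psi(\xi)\mid\xi>t\}\ge\Theta(y_0)\psi(sy_0),$$
by Jensen's inequality. Condition (7) is $\psi(sy_0)\ge1+y_0$. □

**Proof of Lemma 6** For $k=2$, we have $1-G(y)=(1+y)^{-d/2}$ and $\psi'(y)=1/y_0-1/y$. Put $b=t/y_0$ and suppose $b\ge2$. Then
$$\int_{y_0}^t\Theta\psi'\ge\alpha G(y_0)(b-1-\log b),\qquad\int_t^\infty\Theta\psi'\ge\alpha(1-\alpha)\Big(1-\frac1b\Big)\frac{1+by_0}{1+2y_0}.$$
So (6) holds if
$$b-1-\log b+\frac{1-\alpha}{G(y_0)}\Big(1-\frac1b\Big)\ge1+y_0. \tag{12}$$

(a) With $z=2/d$, we have $b\ge(1-3z)20^z\cdot(1-20^{-z})/z$. Both factors decrease in $z$, since $\log20<3$. Also $1-G(y_0)=(1+1/x)^{-x-3}$ increases with $x=(d-6)/2$. The values at $d=17$ give $b>2.32$ and $G(y_0)<0.76$. Hence the left side of (12) exceeds $1.189$, while the right side is at most $13/11<1.182$.

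(b) The assumption means $b\ge7/3+4y_0/3$. Since $1-\alpha\ge G(y_0)$, the left side of (12) is at least $b-\log b-1/b$. This function exceeds $1$ at $7/3$, and its derivative is at least $3/4$. So (12) holds.

(c) Put
$$X=\frac{(d-2)\xi}k-1,\quad\sigma^2=\frac2k+\frac2{d-2},\quad\varepsilon=\frac4{d-6},\quad\tau=\frac\varepsilon\sigma,\quad\omega(x)=x-\log(1+x).$$
The assumptions give $\sigma\le0.83$, $\tau\le0.211$ and $\varepsilon=\sigma\tau\le0.043$. The value $\xi=y_0$ corresponds to $X=\varepsilon$.

By (9), $I(x)=\mathsf E(X;X>x)$ equals $(2/k)y(1+y)q(y)$ at $y=k(1+x)/(d-2)$. Hence $-(\log I)'\le\omega'/\sigma^2$ for $x\ge0$. To bound $I(0)$, use Stirling's formula for $\log\Gamma(a)$, whose remainder lies in $(0,1/(12a))$, at $a=k/2$, $d/2-1$ and their sum. This gives
$$I(x)\ge\frac\sigma{\sqrt{2\pi}}\exp\Big\{-\frac{\sigma^2}{12}-\frac{\omega(x)}{\sigma^2}\Big\},\qquad x\ge0. \tag{13}$$
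Since $\mathsf EX^2=\sigma^2(d-2)/(d-4)$, we get $\mathsf P(X>\varepsilon)\ge I(\varepsilon)^2/\mathsf EX^2>0.1$. Thus $t>y_0$.

Let $x_0>0$ solve $\omega(x_0)=2/k+2/(d-6)$, so that $\omega(x_0)\le\sigma^2+\varepsilon^2/2$. The inequality $e^a\ge1+a+a^2/2$ for $a\ge0$ implies $x_0\le\sqrt{2\omega(x_0)}+\omega(x_0)$. Hence $z=x_0/\sigma\le1.435+\sigma$.

Define $x_1$ by $1+x_1=(1+\varepsilon)(1+x_0)$. Then $\omega(x_1)=\omega(x_0)+\omega(\varepsilon)+\varepsilon x_0$, and so
$$x_1/\sigma\le1.043z+\tau,\qquad\omega(x_1)/\sigma^2\le1+\tau^2+\tau z.$$
Bounding the logarithm by its tangent at $2.2$, we obtain
$$\log\frac{x_1}\sigma+\frac{\omega(x_1)}{\sigma^2}+\frac{\sigma^2}{12}\le1.512+0.475\sigma+\frac{\sigma^2}{12}+1.89\tau+\tau^2.$$
The right side increases in both variables and is convex in $\sigma$ along $\sigma\tau=0.043$. It is therefore bounded by the larger of its values at $(0.204,0.211)$ and $(0.83,0.052)$. Both are below $2.07<\log(20/\sqrt{2\pi})$. By (13), $I(x_1)>x_1/20$.

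Let $x_\alpha>\varepsilon$ be the upper $\alpha$ point of $X$. Then $\mathsf E(X\mid X>x_\alpha)\ge x_1$. This is clear if $x_\alpha\ge x_1$, and otherwise it follows from $I(x_\alpha)/\alpha\ge20I(x_1)$. Hence $s\ge(1+x_1)/(1+\varepsilon)=1+x_0$, which gives (7). □

## Appendix B: Proofs for the Threshold $d=5$

Here $k$ and $d$ are fixed, and $C,c_1$ denote positive constants that may change from line to line. Put
$$r=(1+t)^{-1/2},\qquad\phi_W=r^2/|Q_Wu|^2,\qquad\phi_j=\phi_{W_j},\qquad\Phi=\sum_jw_j\phi_j .$$
Let $\lambda$ be the law of $u$ divided by $\alpha$. Then $\mathsf P(Y>t)\le\alpha$ means $\lambda(\Phi>1)\le1$. Since $\mathsf P(|Q_Wu|<r)$ is asymptotic to a constant times $r^d$ as $r\to0$,
$$\lambda(\phi_W>s)\le Cs^{-d/2},\qquad s>0. \tag{14}$$
For $d\ge5$ and a subfamily of total weight $w$, Markov's inequality then gives, with sums over that subfamily,
$$\lambda\Big(\sum w_j\phi_j>s\Big)\le\frac2s\sum w_j\int\Big(\phi_j-\frac s{2w}\Big)_+d\lambda\le C(w/s)^{d/2}. \tag{15}$$

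**Coordinates.** Fix a $k$-dimensional subspace $W_0$ with projections $P_0,Q_0$. Write
$$u=ax+rz,\qquad z=\rho\theta,\qquad a=(1-r^2\rho^2)^{1/2},$$
where $x\in W_0$ and $\theta\in W_0^\perp$ are unit vectors. Then $d\lambda=\pi_r(\rho)\,d\rho\,dx\,d\theta$, where $dx,d\theta$ are uniform probability measures and $\pi_r(\rho)\propto\rho^{d-1}a^{k-2}$. As $r\to0$, $\pi_r(\rho)\to d\cdot\rho^{d-1}$ locally uniformly. We call the limiting measure $\lambda_0$.

For a subspace $W$, put $M=(P_W-P_0)/r$ and $\delta=\|M\|$. We write $M_j,\delta_j$ when $W=W_j$. From $P_W^2=P_W$ and $\operatorname{tr}M=0$,
$$P_0MP_0=-rP_0M^2P_0,\quad Q_0MQ_0=rQ_0M^2Q_0,\quad\|MP_0\|^2=\|MQ_0\|^2=\delta^2/2. \tag{16}$$
Consequently
$$1/\phi_W=|z-Mu|^2=\rho^2-2a\rho\,\theta^\top Mx+a^2|Mx|^2-r^2\rho^2|M\theta|^2. \tag{17}$$
In particular, $|\phi_W^{-1/2}-\rho|\le\delta$.

Let $\beta(W)$ be the mean of $\phi_W$ over $(x,\theta)$ at $\rho=1$. By (16), the means of $|Mx|^2$, $|M\theta|^2$ and $(\theta^\top Mx)^2$ are $\delta^2/(2k)$, $\delta^2/(2d)$ and $\delta^2/(2kd)+O(\delta^4)$. Expanding (17), we obtain, uniformly in $r$ as $\delta\to0$,
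$$\beta(W)=1+\frac{\delta^2}{2kd}\{kr^2-(d-4)(1-r^2)\}+O(\delta^3). \tag{18}$$

We call $W_0$ a *centre* if it minimizes $\eta=\sum_jw_j\min(1,\delta_j^2)$. A centre also maximizes $\operatorname{tr}(P_W\sum_{\delta_j<1}w_jP_{W_j})$ over $W$, with the index set held fixed. The first-order condition is
$$\sum_{\delta_j<1}w_jQ_0M_jP_0=0. \tag{19}$$

Finally, put $h=\Phi-\rho^{-2}$. For fixed $(x,\theta)$, let $\|h\|_{C^1}$ be its norm as a function of $\rho$ on a fixed compact interval $\mathcal I\subset(0,1/r)$ around $1$. If this norm is small, $\Phi$ crosses $1$ exactly once in $\mathcal I$, at $\rho=1+h(1)/2+O(\|h\|_{C^1}^2)$. Hence
$$\int_{\mathcal I}(1\{\Phi>1\}-1\{\rho<1\})\pi_r\,d\rho=\tfrac12\pi_r(1)h(1)+O(\|h\|_{C^1}^2). \tag{20}$$

We also use two classical facts about the kernel $|z|^{2-d}$. A compact set $E\subset\mathbb R^d$ carries a measure of mass $\operatorname{cap}E$ whose potential is everywhere at most one [13]. The isocapacitary inequality [14] states that $|E|\le(\operatorname{cap}E)^{d/(d-2)}|B_d|$, where $B_d$ is the unit ball.

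**Lemma 10** Let $d\ge5$, let $\kappa$ be a measure of mass $m\in(0,1]$ on $\mathbb R^d$, and put $V(z)=\int|z-b|^{-2}d\kappa(b)$. Then $|\{V\ge1\}|\le m^{d/2}|B_d|$, with equality only if $\kappa$ is a point mass.

**Proof** By scaling, take $m=1$. Jensen's inequality gives $U(z)=\int|z-b|^{2-d}d\kappa(b)\ge V(z)^{(d-2)/2}$. Let $E\subset\{U\ge1\}$ be compact, and let $\nu$ be the measure on $E$ described above. By Fubini's theorem, $\operatorname{cap}E\le\int U\,d\nu\le1$. Hence $|\{V\ge1\}|\le|\{U\ge1\}|\le|B_d|$.

Suppose equality holds, so that $\{V<1<U\}$ is a null set. Let a prime denote deletion of the last coordinate. For almost every $z'$, $\int|z'-b'|^{2-d}d\kappa(b)$ is finite. On the corresponding vertical line, $U$ and $V$ are continuous and vanish at infinity, by dominated convergence.

On almost every vertical line that meets $\{V\ge1\}$, the last point $z$ with $V(z)=1$ must then have $U(z)=1$. Equality in Jensen's inequality forces $|z-b|=1$ for all $b$ in the support of $\kappa$. If the support contained two points, all such $z$ would lie in a sphere of dimension at most $d-2$. That sphere meets only a null set of vertical lines, which contradicts $|\{V\ge1\}|>0$. □

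**Proof of Theorem 7** Let $\Lambda=\limsup_{r\to0}\sup\lambda(\Phi>1)$, the supremum being over all weights and subspaces. A single subspace shows that $\Lambda\ge1$, and (15) shows that $\Lambda<\infty$.

*Step 1: a limiting inequality.* Take any sequence of configurations with $r\to0$ and $\lambda(\Phi>1)\to\Lambda'>0$. On $\{\Phi>1\}$, we have $\sum_jw_j\phi_j1\{\phi_j\ge1/4\}>3/4$. By (14) and $d\ge5$, $\int\phi_j^21\{\phi_j\ge1/4\}d\lambda\le C$. The Cauchy–Schwarz inequality gives an index $j$ with
$$\lambda(\Phi>1,\ \phi_j\ge1/4)\ge c_1\lambda(\Phi>1)^2. \tag{21}$$
Take this subspace as $W_0$, and rotate so that $W_0$ is the same along the sequence.

Along a subsequence, the measure with masses $w_j$ at the points $M_j$ converges weakly on the one-point compactification of the symmetric matrices. Let $\kappa$ be the part of the limit on finite matrices, and let $m$ be its mass. By (16), the matrices in its support satisfy $P_0MP_0=Q_0MQ_0=0$.

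Fix $L>2$, and consider any sequence of subspaces $W$. If $M\to M_\infty$, then $\phi_W\to|z-M_\infty x|^{-2}$ almost everywhere. If $\delta\to\infty$, then $\phi_W\to0$ in measure on $\{\rho\le L\}$, because $\phi_W^{-1/2}\ge a|Mx|-L$ and $\|MP_0\|\to\infty$. By (14), both convergences hold in $L^1(\{\rho\le L\},\lambda_0)$, with bounded norms. Skorokhod's representation theorem now gives, in this space,
$$\Phi\to V(x,z)=\int|z-Mx|^{-2}d\kappa(M).$$
By (21), $m>0$. Moreover, $\limsup\lambda(\Phi>1,\rho\le L)\le\lambda_0(V\ge1)$.

On $\{\rho>L\}$, the terms with $\delta_j<L/2$ contribute at most $4/L^2$ to $\Phi$. The weight of the other terms has upper limit at most $1-\kappa(\|M\|<L/2)$. The definition of $\Lambda$, with $r$ multiplied by a constant, gives
$$\limsup\lambda(\Phi>1,\rho>L)\le\Lambda\Big\{\frac{1-\kappa(\|M\|<L/2)}{1-4/L^2}\Big\}^{d/2}.$$
Let $L\to\infty$, and apply Lemma 10 for each $x$. We obtain
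$$\Lambda'\le\lambda_0(V\ge1)+\Lambda(1-m)^{d/2}\le m^{d/2}+\Lambda(1-m)^{d/2}. \tag{22}$$
A sequence with $\Lambda'=\Lambda$ gives $\Lambda\le m+\Lambda(1-m)$. Hence $\Lambda=1$.

Suppose now that the theorem fails, and take a sequence with $r\to0$ and $\lambda(\Phi>1)>1$. Then $\Lambda'=1$, so (22) forces $m=1$ and $\lambda_0(V\ge1)=1$. By Lemma 10, for almost every $x$ the vector $Mx$ is constant $\kappa$-almost surely. Thus $\kappa$ is a point mass. From now on take $W_0$ to be a centre. We have shown that $\eta\to0$.

*Step 2: the size of $h$.* Take $\mathcal I=[1/2,2]$. For small $r$, $\phi_W^{-1/2}$ is 2-Lipschitz in $\rho\in\mathcal I$. Let $\zeta(x,\theta)$ be its minimum on $\mathcal I$. If $\zeta<s\le1$, then $\phi_W^{-1/2}<2s$ on an interval of length $s/2$. By (14), the set of such $(x,\theta)$ has measure at most $Cs^{d-1}$. Since $\|\phi_W\|_{C^1}\le C(1+\zeta^{-3})$ and $15/4<d-1$,
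$$\iint\|\phi_W\|_{C^1}^{5/4}\,dx\,d\theta\le C\quad\text{for every }W. \tag{23}$$

For $\delta_j\le1/4$, (17) gives, uniformly in $C^1(\mathcal I)$,
$$\phi_j=\rho^{-2}+2a\rho^{-3}\theta^\top M_jx+O(\delta_j^2).$$
The indices with $\delta_j>1/4$ have total weight at most $16\eta$. By (19), the weighted sum of the linear terms over $\delta_j\le1/4$ is therefore $O(\eta)$. Applying (23) to the other indices and using Minkowski's inequality, we get
$$\iint\|h\|_{C^1}^{5/4}\,dx\,d\theta\le C\eta^{5/4}. \tag{24}$$

*Step 3: the mean of $h$.* We claim that, for small $r$ and all $W$,
$$\beta(W)\le1-c_1\min(1,\delta^2). \tag{25}$$
For $\delta$ below a fixed $\delta_0>0$, this follows from (18), since $d\ge5$.

Consider next a sequence with $r\to0$ and $\delta\ge\delta_0$. As in Step 1, a subsequence of $\phi_W$ converges in measure on $\{\rho=1\}$, either to $0$ or to $|\theta-M_\infty x|^{-2}$ with $M_\infty P_0\ne0$. By (23), the means converge too. For $b\ne0$ in $W_0^\perp$, strict Jensen's inequality and Newton's theorem give
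$$\int|\theta-b|^{-2}d\theta<\Big(\int|\theta-b|^{2-d}d\theta\Big)^{2/(d-2)}=\max(1,|b|)^{-2}\le1.$$
So every limit of $\beta(W)$ is below one, which proves (25).

*Step 4: conclusion.* The left side of (20) is bounded. Hence, whatever the size of $h$, it is at most $\frac12\pi_r(1)h(1)+C\|h\|_{C^1}^{5/4}$.

We now compare $\{\Phi>1\}$ with $\{\rho<1\}$, which has $\lambda$-measure one. The region $\rho<1/2$ makes a nonpositive contribution to the difference. On $\rho>2$, the terms with $\delta_j\le1/4$ sum to less than $1/2$, so by (15) this region contributes at most $C\eta^{d/2}$. Together with (24) and (25), this yields
$$\lambda(\Phi>1)-1\le-c_1\eta+C\eta^{5/4}+C\eta^{d/2}.$$
The right side is nonpositive for small $\eta$, a contradiction. □

**Proof of Theorem 8** (a) The upper bound follows from Lemma 2 and Theorems 5 and 7.

For the lower bound, choose a $p\times k$ matrix $\Gamma$ whose $k\times k$ row submatrices $\Gamma_j$ are all invertible, and let $\Sigma=\Gamma\Gamma^\top+\varepsilon^2I$. In Lemma 2 we may take $Z=Z_0\Gamma^\top+\varepsilon Z_1$, with independent standard normal matrices $Z_0$ and $Z_1$. Then $W_j$ is the column space of $Z_0+\varepsilon E_j$. Here $E_j=Z_{1,j}(\Gamma_j^\top)^{-1}$, and $Z_{1,j}$ consists of the columns of $Z_1$ in the $j$th subset. As $\varepsilon\to0$, all the $W_j$ converge to the same subspace, so the rejection probability tends to $\alpha$.

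(b) Now $r$, $p$ and the equal weights are fixed, and constants may depend on them. Put $\varrho=\max_{i,j}\|P_{W_i}-P_{W_j}\|$, and let $W_0$ be a centre. For small $\varrho$, $\max_j\delta_j$ is of exact order $\varrho$.

By (17) and (19), $\|h\|_{C^1}=O(\varrho^2)$ on a fixed interval $\mathcal I$, and the events $\{\Phi>1\}$ and $\{\rho<1\}$ agree outside $\mathcal I$. The braces in (18) equal $r^2\{k-(d-4)t\}>0$. Therefore (20) gives $\varrho_0>0$ such that
$$\mathsf P(Y>t)\ge\alpha+c_1\varrho^2\quad\text{whenever }\varrho\le\varrho_0.$$
For the covariance matrix in (a), the rejection probability minus $\alpha$ is thus at least
$$c_1\mathsf E(\varrho^2;\varrho\le\varrho_0)-\mathsf P(\varrho>\varrho_0). \tag{26}$$

The event $\varrho>\varrho_0$ requires the least singular value of $Z_0$ to be at most $C\varepsilon\|Z_1\|$. Some column of $Z_0$ then lies within $C\varepsilon\|Z_1\|$ of the span of the others. Each such distance has the $\chi_{d+1}$ distribution, so $\mathsf P(\varrho>\varrho_0)=O(\varepsilon^{d+1})$.

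Since $p>k$, there are two distinct subsets $i,j$. The rows of $E_i-E_j$ are independent centred normal vectors with a common covariance matrix $\Omega\ne0$. Let $Q$ project onto the orthogonal complement of the column space of $Z_0$. Differentiating the projections gives, almost surely,
$$\varepsilon^{-2}\|P_{W_i}-P_{W_j}\|^2\to2\|Q(E_i-E_j)(Z_0^\top Z_0)^{-1/2}\|^2.$$
The limit has mean $2d\operatorname{tr}\Omega/(d-1)>0$ for $d\ge2$, and infinite mean for $d=1$. By Fatou's lemma, (26) is positive for small $\varepsilon$ in both cases. □

**Proof of Corollary 9** The bound in Lemma 6(b) increases with $d$, because $(1+a/x)^{x+3}$ decreases in $x>0$ for $0<a\le3$. It equals $11^{-7/2}>0.0002$ at $d=7$, and $2.5^{-5}>0.01$ at $d=10$. Take $\alpha_*=\min\{0.0002,\alpha_0(2,5),\alpha_0(2,6)\}$, and apply Lemma 6 and Theorem 8. □
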